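\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the parameter-free gradient minimization bounds\\ for convex and nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lan, Ouyang and Zhang showed that the gradient norm of an $L$-smooth function $f$ can be brought below $\varepsilon$, with no problem parameter as input, using the following numbers of gradient evaluations: a) $\cO(1)\sqrt{L\|x_0-x^*\|/\varepsilon}$ if $f$ is convex; b) $\cO(1)\sqrt{L/\mu}\,\lceil\log_2(\|\nabla f(x_0)\|/\varepsilon)\rceil$ if $f$ is $\mu$-strongly convex; and c) $\cO(1)\sqrt{Ll}\,(f(x_0)-f^*)/\varepsilon^2$, plus a lower-order term, if $f$ has lower curvature $l$. We give a short and self-contained proof of this theorem. It uses one momentum recursion of OGM-G type, one restart rule and one potential inequality. The inequality has a free comparison point, and we apply it at the current iterate, at the last iterate and at a minimizer. The objective is never regularized, and no convergence rate is quoted. The proof also removes a logarithmic factor from the lower-order term in c), and it covers the extension to constrained and composite convex problems.
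\end{abstract}

\section{Introduction}

We consider the task of finding $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$, where $f:\R^d\to\R$ has an $L$-Lipschitz gradient in the Euclidean norm and $f^*:=\inf f$ is finite. Let $l\in[0,L]$ be a lower curvature constant of $f$, so that
\begin{equation}\label{eq:curv}
-\frac l2\|u-w\|^2\le f(u)-f(w)-\ip{\nabla f(w)}{u-w}\le\frac L2\|u-w\|^2\qquad\forall u,w\in\R^d.
\end{equation}
Three cases are of interest: (a) $f$ is convex, that is, $l=0$; (b) $f$ is $\mu$-strongly convex; and (c) $l$ is arbitrary. For an initial point $x_0$ we write $\Delta:=f(x_0)-f^*$. If the set $X^*$ of minimizers is nonempty, we write $D:=\dist(x_0,X^*)$. The symbol $\cO(1)$ stands for an absolute constant.

The main theorem of Lan, Ouyang and Zhang \cite{LOZ} says that, without knowledge of $L$, $D$, $\mu$, $l$ or of which case holds, the task can be done with
\begin{equation}\label{eq:bounds}
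\text{(a) }\ \cO(1)\sqrt{\frac{LD}{\varepsilon}},\qquad
\text{(b) }\ \cO(1)\sqrt{\frac L\mu}\left\lceil\log_2\frac{\|\nabla f(x_0)\|}{\varepsilon}\right\rceil,\qquad
\text{(c) }\ \cO(1)\frac{\sqrt{Ll}\,\Delta}{\varepsilon^2}
\end{equation}
gradient evaluations. The precise form of (c) in \cite[Section 7]{LOZ} has the additional term $\cO(1)(\sqrt{L\Delta}/\varepsilon)\log(\|\nabla f(x_0)\|/\varepsilon)$. Our purpose is to prove this theorem by a much shorter argument.

Two routes to such bounds are known. The first is regularization. It gives (a) up to logarithmic factors \cite{Nes12,AZ,IF}, and the accumulative regularization of \cite{LOZ} removes these factors. To reach all of \eqref{eq:bounds}, \cite{LOZ} nests four procedures. An accelerated method with line search solves regularized subproblems, accumulative regularization calls that method, a restart scheme calls accumulative regularization, and a proximal point loop with its own initialization calls the restart scheme. Accumulative regularization has since been carried to high-order and non-Euclidean problems \cite{JL,PSMZP}; see also \cite{YY} for $\ell_p$ geometry.

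The second route is the OGM-G method of Kim and Fessler \cite{KF}, which attains $\|\nabla f\|^2\le\cO(1)L\Delta/N^2$ after $N$ steps on a convex function. Potential function analyses and variants are given in \cite{DW,LPR,SRR,ZTSC,KPODR}. Bound (a) follows when OGM-G is preceded by a different method that reduces the function value \cite{NGGD}, and Florea \cite{Flo} made such a combination parameter-free for convex composite problems. This route needs two methods, each with its own analysis, and we know of no derivation of (c) from it. The recent adaptive methods of \cite{JTZ,KVDG,BCARZ} concern function values of convex problems.

We show that a method of OGM-G type is sufficient by itself. The argument consists of three observations.

First, one run of the method with a ``horizon'' $T$ maps $x$ to a point $x^+$ that satisfies, for convex $f$,
\[
\|x^+-x^*\|^2+2T(f(x^+)-f^*)\le\|x-x^*\|^2+T(f(x)-f^*).
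\]
The factor $2$ pays for doubling $T$. Restarts therefore give (a) with no preliminary method and no estimate of $D$.

Second, the gradient bound for a run survives nonconvexity as long as $lT$ is below a constant, because Hardy's inequality absorbs the curvature errors. Hence (c) needs no proximal point loop.

Third, this gradient bound contains no problem parameter, so the algorithm can test it. One rule that doubles, keeps or halves $T$ then gives all three bounds (Theorem~\ref{thm:main}). The additional term in (c) improves to $\cO(1)\sqrt{L\Delta}/\varepsilon$, and $\varepsilon$ is used only for stopping.

Several ingredients are not new. Our recursion discretizes the OGM-G differential equation of Suh, Roh and Ryu \cite{SRR}. Our potential is a form of the OGM-G energies in \cite{LPR,SRR}, where the gradient bound also comes from comparing with the last iterate. For a different method, Kuruzov et al.\ \cite{KVDG} use a closely related measure of progress and an invariant of the form $\|x-x^*\|^2+T(f(x)-f^*)$. Adapting to $\mu$ by testing whether the gradient norm has halved is an established device \cite{Nes13,LOZ}, which was applied to OGM-G in \cite{Ple}. Our acceptance test is modeled on the test for $l$ in \cite[Section 7]{LOZ}. To our knowledge, the first two observations and the resulting unified proof are new.

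\subsection{Organization of the paper}
Section~\ref{sec:sweep} analyzes a single run. Section~\ref{sec:comp} derives the constrained and composite results of \cite{LOZ}. Section~\ref{sec:pf} proves the main theorem and depends only on Section~\ref{sec:sweep}. Section~\ref{sec:end} concludes.

\section{Minimizing gradient over a fixed horizon}\label{sec:sweep}

In this section we show that about $\sqrt{LT}$ gradient evaluations give guarantees like those of an exact proximal step of length $T$.

\subsection{A decreasing-momentum method}

Algorithm~\ref{alg:sweep} moves along a running average $g_n$ of gradients, with stepsizes $h_n$ that add up to $T$. The index $n$ counts the remaining steps, so it decreases from $N$ to $0$. We call one run a \emph{sweep}.

\begin{algorithm}[ht]
\caption{$(y,x^+)=\textsc{Sweep}(x,T,N)$}\label{alg:sweep}
\begin{algorithmic}
\State Let $t_n=Tn^2/N^2$ and $h_n=t_n-t_{n-1}$. Set $y_N=x$ and $g_N=0$.
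\For{$n=N,N-1,\dots,1$}
\State Set $w_n=y_n-h_ng_n$ if $n\ge2$, and $w_1=y_1$. With $v_n=\nabla f(w_n)$, set
\begin{equation}\label{eq:update}
g_{n-1}=\frac{t_{n-1}g_n+h_nv_n}{t_n},\qquad y_{n-1}=y_n-h_ng_{n-1}.
\end{equation}
\EndFor
\State Output $y=y_1$ and $x^+=y_0$.
\end{algorithmic}
\end{algorithm}

Since $t_0=0$, we have $g_0=v_1=\nabla f(y)$, and the last step is a plain gradient step from $y$ to $x^+$. Put $M:=N^2/(9T)$. We call the sweep \emph{valid} if
\begin{equation}\label{eq:valid}
f(y_{n-1})\le f(w_n)+\ip{v_n}{y_{n-1}-w_n}+\frac M2\|y_{n-1}-w_n\|^2,\qquad n=1,\dots,N.
\end{equation}
Validity can be checked without knowing $L$. By \eqref{eq:curv} it holds whenever $N\ge3\sqrt{LT}$. Because $n+1\le 2n-1\le3(n-1)$ for $n\ge2$, the stepsizes satisfy
\begin{equation}\label{eq:grid}
Mh_1=\tfrac19,\qquad h_n\le h_{n+1},\qquad\text{and for }n\ge2:\quad Mh_n^2\le t_{n-1},\quad t_{n+1}\le9t_{n-1}.
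\end{equation}

\subsection{Convergence analysis}

Fix a valid sweep. Combining \eqref{eq:valid} with the left inequality in \eqref{eq:curv} gives, for all $u$ and $1\le n\le N$,
\begin{equation}\label{eq:basic}
f(y_{n-1})\le f(u)+\ip{v_n}{y_{n-1}-u}+\frac M2\|y_{n-1}-w_n\|^2+\frac l2\|u-w_n\|^2.
\end{equation}
Nothing else about $f$ is used in this subsection. For $1\le n\le N$ define the potential
\[
\Psi_n(u):=\frac{f(y_n)-f(u)+\ip{g_n}{u-y_n}}{t_n}+\frac12\|g_n\|^2 .
\]
It starts at $\Psi_N(u)=(f(x)-f(u))/T$. The next lemma shows that, for convex $f$, it never increases during the sweep, whatever $u$ is.

\begin{lemma}\label{lem:pot}
For $2\le n\le N$ and all $u$, we have $\Psi_{n-1}(u)\le\Psi_n(u)+\frac l2e_n(u)$, where
\[
e_n(u):=\Big(\frac1{t_{n-1}}-\frac1{t_n}\Big)\|u-w_n\|^2+\frac{h_n^2}{t_n}\|g_n\|^2 .
\]
\end{lemma}

\begin{proof}
Let $a=1/t_{n-1}-1/t_n$. Add \eqref{eq:basic} at $u$ with weight $a$ to \eqref{eq:basic} at $y_n$ with weight $1/t_n$. Since $y_{n-1}-w_n=h_n(g_n-g_{n-1})$ and $Mh_n^2\le t_{n-1}$, we get
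\begin{multline*}
\frac{f(y_{n-1})-f(u)}{t_{n-1}}-\frac{f(y_n)-f(u)}{t_n}\\
\le\ip{av_n}{y_{n-1}-u}+\frac{\ip{v_n}{y_{n-1}-y_n}}{t_n}+\frac12\|g_{n-1}-g_n\|^2+\frac l2e_n(u).
\end{multline*}
By \eqref{eq:update}, $av_n=g_{n-1}/t_{n-1}-g_n/t_n$, so the two inner product terms add up to
\[
\frac{\ip{g_{n-1}}{y_{n-1}-u}}{t_{n-1}}-\frac{\ip{g_n}{y_n-u}}{t_n}+\frac{\ip{v_n-g_n}{y_{n-1}-y_n}}{t_n}.
\]
Also $h_n(v_n-g_n)=t_n(g_{n-1}-g_n)$, so the last fraction equals
\[
-\ip{g_{n-1}-g_n}{g_{n-1}}=\tfrac12\|g_n\|^2-\tfrac12\|g_{n-1}\|^2-\tfrac12\|g_{n-1}-g_n\|^2 .
\]
Substituting these two identities proves the lemma.
\end{proof}

Three choices of $u$ give all that we need to know about a sweep.

\begin{proposition}\label{pro:sweep}
A valid sweep with $20lT\le1$ satisfies $f(x^+)\le f(y)$ and
\begin{equation}\label{eq:grad}
T\|\nabla f(y)\|^2\le5\,(f(x)-f(x^+)).
\end{equation}
If $x^*$ is a minimizer of $f$, it also satisfies
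\begin{equation}\label{eq:dist}
\|x^+-x^*\|^2+2T(f(x^+)-f^*)\le(1+10lT)\big[\|x-x^*\|^2+T(f(x)-f^*)\big].
\end{equation}
\end{proposition}

\begin{proof}
\emph{The current iterate.} Let $E_n=f(y_n)+\frac{t_n}2\|g_n\|^2$ for $0\le n\le N$. Take $u=y_n$ in Lemma~\ref{lem:pot} and multiply by $t_{n-1}$. As $lh_n\le1$, this gives
\[
E_{n-1}+h_n\|g_{n-1}\|^2\le f(y_n)+\frac{t_{n-1}+lh_n^2}{2}\|g_n\|^2\le E_n\qquad(n\ge2).
\]
For $n=1$, \eqref{eq:basic} at $u=y_1$ gives
\begin{equation}\label{eq:last}
f(y_0)+\tfrac{17}{18}h_1\|g_0\|^2\le f(y_1)\le E_1 .
\end{equation}
Thus $f(x^+)\le f(y)$. Since $E_0=f(x^+)$ and $E_N=f(x)$, we also obtain
\begin{equation}\label{eq:S}
E_n\ge f(x^+)\ \text{ for all }n,\qquad S:=\sum_{n=1}^Nh_n\|g_{n-1}\|^2\le\tfrac{18}{17}(f(x)-f(x^+)).
\end{equation}
The second terms of the errors $e_n(u)$ add up to at most $S$, because $h_n^2/t_n\le h_{n+1}$ and $g_N=0$.

\emph{The last iterate.} Let $\gamma(t)=\|g_{n-1}\|$ on $(t_{n-1},t_n]$ for $1\le n\le N$, and $\gamma(t)=0$ for $t>T$. Put $\Gamma(t)=\int_0^t\gamma$, and note that $\int_0^\infty\gamma^2=S$. Integration by parts and the Cauchy--Schwarz inequality give
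\[
I:=\int_0^\infty\frac{\Gamma(t)^2}{t^2}\,dt=2\int_0^\infty\frac{\Gamma(t)}t\gamma(t)\,dt\le2\sqrt{IS},
\]
so $I\le4S$; this is Hardy's inequality. For $n\ge2$, \eqref{eq:update} and \eqref{eq:grid} give $\|y_0-w_n\|\le\Gamma(t_n)+h_n\|g_n\|\le\Gamma(t_{n+1})\le\Gamma(9t_{n-1})$. Hence
\[
\sum_{n=2}^Ne_n(y_0)\le\int_{t_1}^{T}\frac{\Gamma(9t)^2}{t^2}\,dt+S\le9I+S\le37S .
\]
By \eqref{eq:last}, $\Psi_1(y_0)\ge\frac{17}{18}\|g_0\|^2-\ip{g_1}{g_0}+\frac12\|g_1\|^2\ge\frac49\|g_0\|^2$. Summing Lemma~\ref{lem:pot} at $u=y_0$ and using \eqref{eq:S}, we find
\[
\tfrac49\|g_0\|^2\le\Psi_N(y_0)+\tfrac{37}2lS\le(1+20lT)\frac{f(x)-f(x^+)}T ,
\]
which implies \eqref{eq:grad}.

\emph{A minimizer.} Let $\rho=\max_n\|w_n-x^*\|^2+TS$, so that $\sum_{m>n}e_m(x^*)\le\rho/t_n$ for $n\ge1$. Lemma~\ref{lem:pot} gives $t_n\Psi_n(x^*)\le t_n\Psi_N(x^*)+l\rho/2$. Since $E_n\ge f(x^+)$, it follows for $1\le n<N$ that
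\[
\ip{g_n}{x^*-y_n}-\frac{h_{n+1}}2\|g_n\|^2\le\frac{t_n}T(f(x)-f^*)-(f(x^+)-f^*)+\frac{l\rho}2 .
\]
This also holds for $n=0$, by \eqref{eq:basic} for the last step at $u=x^*$. Multiplied by $2h_{n+1}$, the left side becomes $\|y_n-x^*\|^2-\|y_{n+1}-x^*\|^2$. We sum over $0\le n<N$, using $\sum h_{n+1}=T$ and $\sum2h_{n+1}t_n\le\sum(t_{n+1}^2-t_n^2)=T^2$:
\[
\|x^+-x^*\|^2-\|x-x^*\|^2\le T(f(x)-f^*)-2T(f(x^+)-f^*)+lT\rho .
\]
For $l=0$ this is \eqref{eq:dist}. In general $\|w_n-x\|\le2\Gamma(T)\le2\sqrt{TS}$, so $\rho\le2\|x-x^*\|^2+9TS$. By \eqref{eq:S}, this is at most ten times the bracket in \eqref{eq:dist}.
\end{proof}

Neither \eqref{eq:grad} nor \eqref{eq:dist} involves $L$ or $N$. The constant $L$ only determines how many steps make a sweep valid. This is why no estimate of $L$ will have to be passed from one sweep to the next.

\section{Minimizing projected gradient for composite convex problems}\label{sec:comp}

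We now take the setting of \cite[Section 3]{LOZ}, in which $L$ is known:
\[
F^*=\min_x\{F(x):=\psi(f(x))+\phi(x)\}.
\]
Here $f$ is convex and $L$-smooth, $\psi:\R\to\R$ is convex, nondecreasing and $1$-Lipschitz, and $\phi$ is proper, closed and convex. A feasible set enters through its indicator function in $\phi$, and $\psi(s)=s$ gives the usual composite problem. We assume that $F$ has a minimizer, let $x^*$ be the one nearest to $x_0$, and put $D=\|x_0-x^*\|$. The convex model $F_w(u):=\psi(f(w)+\ip{\nabla f(w)}{u-w})+\phi(u)$ satisfies
\begin{equation}\label{eq:model}
F_w(u)\le F(u)\le F_w(u)+\frac L2\|u-w\|^2 .
\end{equation}
As in \cite{LOZ}, we assume that the mapping $P_\eta$ below can be computed, and we measure accuracy by the projected gradient $G_\eta$:
\[
P_\eta(w,z):=\argmin_u\Big\{F_w(u)+\frac\eta2\|u-z\|^2\Big\},\qquad G_\eta(w):=\eta\,(w-P_\eta(w,w)).
\]
The only change to Algorithm~\ref{alg:sweep} is that its step is now computed by
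\begin{equation}\label{eq:prox}
y_{n-1}=P_{t_n/h_n^2}\Big(w_n,\;y_n-\frac{h_nt_{n-1}}{t_n}g_n\Big),\qquad g_{n-1}=\frac{y_n-y_{n-1}}{h_n}.
\end{equation}

\begin{theorem}\label{thm:comp}
Let $x_1=P_L(x_0,x_0)$. For $j\ge1$ let $T_j=2^j/L$, $N_j=\lceil3\cdot2^{j/2}\rceil$ and $(\hat x_j,x_{j+1})=\textup{\textsc{Sweep}}(x_j,T_j,N_j)$, with the step \eqref{eq:prox}. Then $\hat x_j$ is feasible and $\|G_{2L}(\hat x_j)\|\le\sqrt5\,LD/2^j$. In particular, for $\varepsilon\le LD$, accuracy $\varepsilon$ is reached within $\cO(1)\sqrt{LD/\varepsilon}$ evaluations of $\nabla f$.
\end{theorem}

\begin{proof}
Define $v_n:=(t_ng_{n-1}-t_{n-1}g_n)/h_n$, so that \eqref{eq:update} holds. The optimality condition of \eqref{eq:prox} says that $v_n\in\partial F_{w_n}(y_{n-1})$. Together with \eqref{eq:model} and $M\ge L$, this gives \eqref{eq:basic} for $F$, with $l=0$. Proposition~\ref{pro:sweep} therefore holds for $F$, with $\nabla f(y)$ replaced by $g_0=G_{9M}(y)$.

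By \eqref{eq:model} and the strong convexity of the problem defining $x_1$,
\[
F(x_1)\le F_{x_0}(x_1)+\tfrac L2\|x_1-x_0\|^2\le F^*+\tfrac L2D^2-\tfrac L2\|x_1-x^*\|^2 .
\]
So $\|x_j-x^*\|^2+T_j(F(x_j)-F^*)\le D^2$ holds for $j=1$, and by \eqref{eq:dist} it holds for all $j$. Then \eqref{eq:grad} gives $T_j^2\|G_{9M}(\hat x_j)\|^2\le5D^2$, where $9M=N_j^2/T_j>2L$.

It remains to recall why $\|G_\eta(w)\|$ is nondecreasing in $\eta$. For $\eta<\eta'$, the vectors $p=G_\eta(w)$ and $q=G_{\eta'}(w)$ are subgradients of $F_w$ at $w-p/\eta$ and $w-q/\eta'$. Monotonicity of $\partial F_w$ and the Cauchy--Schwarz inequality give $(\|p\|-\|q\|)(\|p\|/\eta-\|q\|/\eta')\le0$, which excludes $\|p\|>\|q\|$. Finally, computing $\hat x_j$ takes $1+\sum_{i\le j}N_i\le\cO(1)2^{j/2}$ gradient evaluations.
\end{proof}

This is the complexity in \cite[Theorems 3.1 and 3.2]{LOZ}, obtained here without a bound on $D$ as input.

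\section{Parameter-free algorithm for convex, strongly convex and nonconvex problems}\label{sec:pf}

We return to the unconstrained problem and assume that none of its parameters is known. Throughout this section $0<\varepsilon<\|\nabla f(x_0)\|$.

\subsection{The restart rule}

Algorithm~\ref{alg:main} halves the horizon when \eqref{eq:grad} fails, and doubles it when \eqref{eq:grad} holds but the gradient norm is not halved. We call one pass through its while loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Parameter-free gradient minimization by restarted sweeps}\label{alg:main}
\begin{algorithmic}
\Require Initial point $x_0$ and accuracy $\varepsilon$.
\State By doubling or halving $T=1$, find $T_0$ such that
\begin{equation}\label{eq:armijo}
f(x_0-T\nabla f(x_0))\le f(x_0)-\tfrac T2\|\nabla f(x_0)\|^2
\end{equation}
holds for $T=T_0$ and fails for $T=2T_0$. Set $x=\hat x=x_0$ and $T=T_0$.
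\While{$\|\nabla f(\hat x)\|>\varepsilon$}
\State Run $(y,x^+)=\textsc{Sweep}(x,T,N)$ for $N=1,2,4,\dots$ until the sweep is valid.
\If{\eqref{eq:grad} fails}
\State \emph{Reject:} set $T=T/2$.
\Else
\State \emph{Accept:} if $\|\nabla f(y)\|>\|\nabla f(\hat x)\|/2$, set $T=2T$.
\State Set $\hat x=y$ and $x=x^+$.
\EndIf
\EndWhile
\State Output $\hat x$.
\end{algorithmic}
\end{algorithm}

The Armijo condition \eqref{eq:armijo} holds for $T\le1/L$ and fails for $T>2\Delta/\|\nabla f(x_0)\|^2$. So the initial search ends, uses no gradient other than $\nabla f(x_0)$, and returns
\begin{equation}\label{eq:T0}
\frac1{2L}<T_0\le\frac{2\Delta}{\|\nabla f(x_0)\|^2}.
\end{equation}

\subsection{Convergence analysis}

Only counting remains. The horizon of a round is the value of $T$ used in its sweeps, and its cost is the number of gradient evaluations it makes. We call the rounds before the first rejected round \emph{early}, and all others \emph{late}. If there is no rejection, all rounds are early.

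\begin{lemma}\label{lem:rounds}
A round with horizon $T$ costs at most $12\sqrt{LT}$. Rejected rounds have $20lT>1$, and late rounds have $40lT>1$. The algorithm terminates, and the horizons of all rounds add up to at most $19\Delta/\varepsilon^2$.
\end{lemma}

\begin{proof}
By Proposition~\ref{pro:sweep}, a rejection requires $20lT>1$. Only a rejection decreases $T$, so late rounds have $40lT>1$. With \eqref{eq:T0} and $l\le L$, this shows that $40LT>1$ in every round. A round that ends with $N=1$ thus costs $1\le12\sqrt{LT}$. In any other round the last $N$ satisfies $N/2<3\sqrt{LT}$, and the cost is below $2N<12\sqrt{LT}$.

Consider any round, with horizon $T$. Let $A$ and $B$ be the sums of the horizons of the accepted and of the rejected rounds before it. Each of these accepted rounds had $\|\nabla f(y)\|>\varepsilon$, so summing \eqref{eq:grad} gives $A\le5\Delta/\varepsilon^2$. The update rule gives $T\le T_0+A-B/2$. Hence $A+B+T\le3A+2T_0\le19\Delta/\varepsilon^2$. As every horizon exceeds $1/(40L)$, the number of rounds is finite.
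\end{proof}

\begin{lemma}\label{lem:early}
Let $\bar T>0$ and $\Lambda\ge1$. If every early round satisfies $T\le\bar T$ and $T\|\nabla f(y)\|\le\Lambda\varepsilon\bar T$, then the early rounds cost at most $\cO(1)\sqrt{L\bar T}\,(1+\log_2\Lambda)$ in total.
\end{lemma}

\begin{proof}
An early round keeps or doubles $T$. So for each integer $i\ge0$, the early rounds with $2^i\le\bar T/T<2^{i+1}$ are consecutive and have the same horizon. Let $m_i$ be their number. The first of them has $\|\nabla f(y)\|\le2^{i+1}\Lambda\varepsilon$. Each of them except the last at least halves $\|\nabla f(\hat x)\|$ and leaves it above $\varepsilon$. Thus $m_i\le i+3+\log_2\Lambda$, and the total cost is at most $12\sqrt{L\bar T}\sum_{i\ge0}2^{-i/2}(i+3+\log_2\Lambda)$.
\end{proof}

Each case of the main theorem corresponds to one choice of $\bar T$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$. Its number of gradient evaluations is at most
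\begin{itemize}
\item[\textup{(a)}] $\cO(1)\sqrt{LD/\varepsilon}$, if $f$ has a minimizer and is convex, or more generally has a minimizer and satisfies $380\,l\Delta\le\varepsilon^2$;
\item[\textup{(b)}] $\cO(1)\sqrt{L/\mu}\,\lceil\log_2(\|\nabla f(x_0)\|/\varepsilon)\rceil$, if $f$ is $\mu$-strongly convex, or more generally is convex with $\mu\dist(z,X^*)\le\|\nabla f(z)\|$ for all $z$;
\item[\textup{(c)}] $\cO(1)\big(\sqrt{Ll}\,\Delta/\varepsilon^2+\sqrt{L\Delta}/\varepsilon\big)$ in all cases.
\end{itemize}
\end{theorem}

\begin{proof}
Termination is part of Lemma~\ref{lem:rounds}. There is at least one round, so the evaluation of $\nabla f(x_0)$ affects only the constants.

(a) By Lemma~\ref{lem:rounds}, the products $lT$ over all rounds add up to at most $1/20$, so all rounds are early. Let $x^*$ be a minimizer nearest to $x_0$. By \eqref{eq:curv} and \eqref{eq:T0},
\[
T_0\Delta\le T_0\|\nabla f(x_0)\|D+\tfrac12lT_0D^2\le\sqrt{2T_0\Delta}\,D+\tfrac12D^2\le\tfrac12T_0\Delta+\tfrac32D^2 .
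\]
Hence $T_0\Delta\le3D^2$, and $V:=\|x-x^*\|^2+T(f(x)-f^*)$ is initially at most $4D^2$. Since a round at most doubles $T$, \eqref{eq:dist} shows that it multiplies $V$ by at most $1+10lT$. So $V\le4e^{1/2}D^2\le7D^2$ throughout, and \eqref{eq:grad} gives
\begin{equation}\label{eq:6D}
T\|\nabla f(y)\|\le\sqrt{5V}\le6D\qquad\text{in every round.}
\end{equation}
Every round except the last therefore has $T<6D/\varepsilon$. Also $T_0\varepsilon\le\sqrt{2T_0\Delta}\le\sqrt6\,D$. So Lemma~\ref{lem:early} applies with $\bar T=12D/\varepsilon$ and $\Lambda=1$.

(b) We may take $l=0$, so all rounds are early and \eqref{eq:6D} holds. Convexity gives $f(z)-f^*\le\|\nabla f(z)\|\dist(z,X^*)\le\|\nabla f(z)\|^2/\mu$ for all $z$. In particular $T_0\le2/\mu$ by \eqref{eq:T0}. By Proposition~\ref{pro:sweep}, each round starts with $f(x)\le f(\hat x)$, and so
\[
T\|\nabla f(y)\|^2\le5(f(\hat x)-f^*)\le5\|\nabla f(\hat x)\|^2/\mu .
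\]
Thus $T$ is never doubled once $T\ge20/\mu$. By \eqref{eq:6D} and $D\le\|\nabla f(x_0)\|/\mu$, Lemma~\ref{lem:early} applies with $\bar T=40/\mu$ and $\Lambda=\|\nabla f(x_0)\|/\varepsilon$.

(c) Let $\bar T=19\Delta/\varepsilon^2$, which bounds the sum of all horizons. Early rounds satisfy \eqref{eq:grad}, so they have $T\|\nabla f(y)\|\le\sqrt{5\Delta\bar T}\le\varepsilon\bar T$. By Lemma~\ref{lem:early} with $\Lambda=1$, they cost at most $\cO(1)\sqrt{L\Delta}/\varepsilon$. A late round has $40lT>1$, so it costs at most $12\sqrt{LT}\le12\sqrt{40Ll}\;T$. Together the late rounds cost at most $12\sqrt{40Ll}\;\bar T$.
\end{proof}

We compare the theorem with \cite{LOZ} on three points.

First, the second term in (c) is at most the first when $\varepsilon^2\le l\Delta$. It cannot be dropped in general, since $\sqrt{L\Delta}/\varepsilon$ is, up to a constant, a lower bound for deterministic first-order methods on convex functions \cite{CDHS}.

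Second, the bound for known parameters in \cite[Theorem 6.1]{LOZ} has a second term of order $\sqrt{L/\tilde l}$, where $\tilde l$ is a tuning parameter that is then set to $\max\{l,\varepsilon/D\}$. Algorithm~\ref{alg:main} attains the bound for this choice too. The second term in (c) may be replaced by $\sqrt{L/l}$, because $2\sqrt{L\Delta}/\varepsilon\le\sqrt{L/l}+\sqrt{Ll}\,\Delta/\varepsilon^2$. It may also be replaced by $\sqrt{LD/\varepsilon}$: either $380\,l\Delta\le\varepsilon^2$ and (a) applies, or the first term in (c) dominates up to a constant.

Third, like the parameter-free methods of \cite{LOZ}, the algorithm uses function values. It needs two per gradient evaluation to check \eqref{eq:valid}, and $\cO(1)(1+|\log_2T_0|)$ more for the initial search.

\section{Concluding remarks}\label{sec:end}

The convex, strongly convex and nonconvex bounds of \cite{LOZ} all follow from Lemma~\ref{lem:pot} and a count of restarts. They are attained by one sequence of iterates that does not depend on $\varepsilon$, a property asked about at the end of \cite{LOZ}. We chose the constants to keep the proof short, and they are larger than those of the optimized convex methods in \cite{KF,Flo}. The algorithm also discards its momentum after each sweep. We do not know whether an equally short proof exists for a method that attains all three bounds without restarts.

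\end{document}
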